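\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\begin{document}
\title{A Short Proof of the Min-plus \\ Age-of-Information Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noroozi and Fidler used the min-plus network calculus to bound the age of information of first-come first-served systems, in the worst case and, for stable systems with moment generating function envelopes, in probability. We give a shorter proof under the same assumptions. It rests on the observation that a monotone function multiplied by an exponential is bounded by a multiple of its own integral. Markov's inequality then controls a whole sample path at once, with no sampling of the time axis and no martingale. The constants improve as well. For periodic updates and random service, the published age bound is exceeded with probability at most $\varepsilon/e$ instead of $\varepsilon$. For random updates at a latency-rate server, the same factor is gained in the term that accounts for congestion.
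\end{abstract}

\section{Introduction}
\label{sec:introduction}
A controller that monitors a remote process has to act on the newest measurement that has reached it. The age of information $\Delta(t)$ is the time that has passed at $t$ since this measurement was taken. It can be large because updates are held up in a queue or because the sensor has not sent any. The metric originates from vehicular communications~\cite{kaul}, and the literature is surveyed in~\cite{yates}. Applications with deadlines need a tail bound $\mathsf{P}[\Delta(t) > \Delta_\varepsilon] \le \varepsilon$.

Noroozi and Fidler~\cite{nf} obtained such bounds for first-come first-served (fcfs) systems with a time-varying service. Their main result has three parts: a worst-case bound from deterministic envelopes~\cite[(11), (14)]{nf}, a statistical bound for periodic updates and random service~\cite[(20)]{nf}, and a statistical bound for random updates at a latency-rate server~\cite[(25)]{nf}. The statistical bounds assume stability and an envelope of the moment generating function (MGF). They are derived from sample-path envelopes, which are constructed once for the service and once for the arrivals. Each construction samples the time axis as in~\cite{ciucu}, applies the union bound and Chernoff's bound, and estimates the resulting series. The envelopes are then inserted into a nested supremum and infimum that is evaluated for each case.

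The closest other works use different assumptions. Champati, Al-Zubaidy, and Gross~\cite{champati} and Noroozi and Fidler~\cite{nf2} describe the server by per-message service times and take a union bound over messages. In the model of~\cite{nf}, this gives a prefactor that diverges for small messages, see Sec.~\ref{sec:servicebound}. Fidler et al.~\cite{parallel} derive tighter min-plus bounds for independent arrivals and service. Their theorem takes sample-path envelopes as given, and these are supplied by Doob's inequality for processes with additional structure, such as independent increments.

We prove all three parts from the definitions. A large age implies that the service fell short, or that the arrivals were exceptional, in one interval. Its probability is estimated by the one-line inequality~\eqref{eq:pathwise}, which serves for both arrivals and service and replaces the two sampling constructions. The resulting bounds \eqref{eq:service} and \eqref{eq:arrivals} have no sampling parameter and imply those of~\cite{nf}.

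Several ingredients are known. Tagging the first update after a given time is the idea of~\cite[Lem.~2]{champati}, and rounding to message boundaries is the usual packetizer argument~\cite{chang,leboudec}. The worst-case argument and the distinction between congestion and idle waiting are those of~\cite{nf} in condensed form. Our maximal inequality is the elementary case, for monotone processes, of the weighted inequalities of Chow~\cite{chow} and of Birnbaum and Marshall~\cite{birnbaum}. What we add is its use in place of sampling.

Sec.~\ref{sec:model} sets up the model and contains the deterministic arguments. Sec.~\ref{sec:service} treats random service, Sec.~\ref{sec:arrivals} treats random arrivals, and Sec.~\ref{sec:conclusions} concludes.

\section{Min-Plus AoI Model}
\label{sec:model}
We adopt the model of~\cite{nf}. The amount of data $A(t)$ that arrives before time $t$ is non-decreasing, left-continuous, and zero for $t \le 0$. We write $A(\tau,t) = A(t)-A(\tau)$ and $[x]_+ = \max\{x,0\}$. The departures $D(t) \le A(t)$ satisfy
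\begin{equation}
D(t) \ge \inf_{\tau \in [0,t]} \{A(\tau) + S(\tau,t)\},
\label{eq:server}
\end{equation}
where the service process $S(\tau,t)$ is non-negative and non-increasing in $\tau$.

The receiver sees an output $R(t)$. For a \emph{fluid} output, $R = D$. For a \emph{packetized} output, the data consist of messages of positive length at most $l$. Message $n$ ends at position $L(n)$, with $L(0)=0$, and $A$ takes only the values $L(n)$. Up to $\eta$ consecutive messages may be corrupted, so $\eta=0$ is the lossless case. Then $R(t)$ is the largest $L(n) \le D(t)$ for which message $n$ is intact, or zero if there is none.

\subsection{Age of Information}
Under fcfs order, the age is defined as
\begin{equation}
\Delta(t) = \sup \{\delta \in [0,t] : R(t) \le A(t-\delta)\}.
\label{eq:age}
\end{equation}
Since $A$ is non-decreasing, we have for $x \ge 0$ that
\begin{equation}
\Delta(t) > x \;\Rightarrow\; s := t-x > 0 \text{ and } R(t) \le A(s).
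\label{eq:stale}
\end{equation}

Suppose that the output is packetized and $R(t) \le A(s) = L(n)$. One of the messages $n+1,\dots,n+\eta+1$ is intact and has not been received, so $D(t) < L(n+\eta+1)$. By~\eqref{eq:server}, some $\tau \in [0,t]$ has $A(\tau)+S(\tau,t) < L(n+\eta+1)$. As $S \ge 0$ and $A(\tau)$ is a message boundary, $A(\tau) \le L(n+\eta)$. These two inequalities give
\begin{equation}
[S(\tau,t)-l]_+ \le A(s) - A(\tau) + \eta l .
\label{eq:witness}
\end{equation}
The first of them is strict, so that in fact $S(\tau,t)-l$ is strictly smaller than the right-hand side.

\subsection{Worst-Case Analysis}
Assume deterministic envelopes $S(\tau,t) \ge \mathcal{S}(t-\tau)$ and $\underline{\mathcal{E}}(t-\tau) \le A(\tau,t) \le \overline{\mathcal{E}}(t-\tau)$ for $t \ge \tau \ge 0$. Let $G(y) = \overline{\mathcal{E}}(y)$ for $y \ge 0$ and $G(y) = -\underline{\mathcal{E}}(-y)$ for $y<0$. Then $A(s)-A(\tau) \le G(s-\tau)$ whichever of $s,\tau \ge 0$ is larger.

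Take any $\delta$ from the set in~\eqref{eq:age}, and put $s = t-\delta$ and $v = t-\tau$. For a fluid output, \eqref{eq:server} gives $0 \ge D(t)-A(s) \ge \inf_{v \ge 0}\{\mathcal{S}(v)-G(v-\delta)\}$, and hence
\begin{equation}
\Delta(t) \le \sup \Bigl\{\delta \ge 0 : \inf_{v \ge 0} \{\mathcal{S}(v) - G(v-\delta)\} \le 0 \Bigr\}.
\label{eq:worstcase}
\end{equation}
For a packetized output, \eqref{eq:witness} gives the same bound with $[\mathcal{S}(v)-l]_+$ in place of $\mathcal{S}(v)$ and the threshold $\eta l$ in place of $0$. With the infimum split at $v=\delta$, these are the worst-case bounds~\cite[(11), (14)]{nf}.

\subsection{Periodic Updates}
\label{sec:periodic}
Let the output be packetized, and let a message of length $l$ arrive every $w$ units of time. That is, $A(t) = l \lceil (t-\phi)/w \rceil$ for $t \ge 0$, with an arbitrary, possibly random phase $\phi \in [0,w)$. Then $A(s)-A(\tau) < l + (l/w)(s-\tau)$ for all $s,\tau \ge 0$.

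Fix $d \ge 0$ and $r \ge l/w$, and suppose that $\Delta(t) > (\eta+1)w+d$. Take $s$ from~\eqref{eq:stale} and $\tau$ from~\eqref{eq:witness}, and put $v = t-d-\tau = s-\tau+(\eta+1)w$. The right-hand side of~\eqref{eq:witness} is less than $(l/w)v$. Its left-hand side is non-negative, so $v>0$, and we have shown that
\begin{multline}
\Delta(t) > (\eta+1)w+d \;\Rightarrow \\
\exists v \in (0,t-d] : S(t-d-v,t) < l + rv .
\label{eq:shortfall}
\end{multline}
If $S(\tau,t) \ge c(t-\tau)$ with $c \ge l/w$, no such $v$ exists for $r=c$ and $d = l/c$. This is the bound $\Delta(t) \le (\eta+1)w+l/c$ of~\cite[Secs.~II-D, II-E]{nf}.

\section{Random Service}
\label{sec:service}
It remains to estimate the probability that some $v$ satisfies~\eqref{eq:shortfall}, although the MGF describes only one $v$ at a time.

\subsection{Maximal Inequality}
Let $Y(v) \ge 0$ be a random function that is non-increasing in $v \in \mathbb{R}$, and let $a>0$. For every $v$,
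\begin{equation}
e^{av} Y(v) = \int_{-\infty}^{v} \! a e^{ay} Y(v) \, dy \le \int_{-\infty}^{\infty} \! a e^{ay} Y(y) \, dy .
\label{eq:pathwise}
\end{equation}
The right-hand side does not depend on $v$. Markov's inequality and Tonelli's theorem\footnote{The right limit $Y(y+) \le Y(y)$ is jointly measurable and has the same integral, so no regularity of $Y$ is needed.} therefore give
\begin{equation}
\mathsf{P}\bigl[\exists v : e^{av} Y(v) \ge 1\bigr] \le \int_{-\infty}^{\infty} a e^{ay} \, \mathsf{E}[Y(y)] \, dy .
\label{eq:maximal}
\end{equation}

\subsection{Statistical Age Bound}
\label{sec:servicebound}
Consider the periodic source of Sec.~\ref{sec:periodic}. Assume that for some $\theta>0$, $\sigma \ge 0$, and $\rho > l/w$,
\begin{equation*}
\mathsf{E}\bigl[e^{-\theta S(\tau,t)}\bigr] \le e^{-\theta(\rho(t-\tau)-\sigma)}, \qquad t \ge \tau \ge 0.
\end{equation*}
Let $r \in [l/w,\rho)$ and $0 \le d < t$. Choose $a = \theta r$ and
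\begin{equation*}
Y(v) = e^{\theta(l - S(t-d-[v]_+,\,t))} \quad \text{for } v \le t-d,
\end{equation*}
with $Y(v)=0$ beyond $t-d$. This function is non-increasing, and $\mathsf{E}[Y(y)] \le e^{-\theta(\rho d-l-\sigma)} e^{-\theta\rho[y]_+}$. Any $v$ as in~\eqref{eq:shortfall} has $e^{av}Y(v) > 1$. Since $\int_{-\infty}^{\infty} \theta r e^{\theta r y - \theta\rho[y]_+} dy = 1 + r/(\rho-r)$, inequality~\eqref{eq:maximal} yields
\begin{equation}
\mathsf{P}[\Delta(t) > (\eta+1)w+d] \le \frac{\rho}{\rho-r} \, e^{-\theta(\rho d-l-\sigma)} .
\label{eq:service}
\end{equation}
For $d \ge t$ this holds trivially, because $\Delta(t) \le t$.

The bound of~\cite[(19), (20)]{nf} is $\Delta_\varepsilon = w+(b+l)/r$ for $\eta=0$, where
\begin{equation*}
b = \sigma + r\tau_0 - \tfrac{1}{\theta} \ln\bigl(\theta(\rho-r)\tau_0\varepsilon\bigr),
\end{equation*}
and the sampling interval $\tau_0>0$ is required there to satisfy $b \ge r\tau_0+\sigma$. To recover it, set $d = (b+l)/r \ge \tau_0$. Then $\rho d-l = b+(\rho-r)d \ge b+(\rho-r)\tau_0$, and \eqref{eq:service} gives
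\begin{equation}
\mathsf{P}\Bigl[\Delta(t) > w+\frac{b+l}{r}\Bigr] \le \theta\rho\tau_0 \, e^{-\theta\rho\tau_0} \, \varepsilon \le \frac{\varepsilon}{e},
\label{eq:recoverservice}
\end{equation}
as $ze^{-z} \le 1/e$. This proves the second part of the result.

The same calculation bounds the probability of the event on the right of~\eqref{eq:shortfall} for any $l \ge 0$ and $r \in (0,\rho)$. With $l=0$ and $d=b/r$, it yields the statistical service curve $[rt-b]_+$ of~\cite[Sec.~III-A]{nf}, which we did not need here.

For comparison, a union bound over messages leads to the series $\sum_{j \ge 0} e^{-\theta j(\rho w-l)}$ in place of $\rho/(\rho-r)$. For fixed $\theta$ and $l/w$, it diverges as $w \to 0$ and so does not yield~\eqref{eq:recoverservice}.

\subsection{Markov Channel}
The best choice in~\eqref{eq:service} is $r=l/w$. For $\varepsilon \in (0,1]$, it gives the age bound
\begin{equation}
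\Delta_\varepsilon = (\eta+1)w + \frac{l+\sigma}{\rho} - \frac{1}{\theta\rho} \ln\Bigl(\varepsilon\Bigl(1-\frac{l}{w\rho}\Bigr)\Bigr),
\label{eq:closedform}
\end{equation}
in which only $\theta$ is left to optimize. As an illustration, the on-off channel evaluated in~\cite[Sec.~III-B]{nf} has $\sigma=0$ and $\rho=5/9$~Mb/s at $\theta=2$ per kb. For $l=1$~kb, $w=2$~ms, $\eta=0$, and $\varepsilon=10^{-6}$, \eqref{eq:closedform} gives about $18.3$~ms. At the same $\theta$, the bound of~\cite{nf} with the best $r$ and $\tau_0$ is about $20.7$~ms.

\section{Random Arrivals}
\label{sec:arrivals}
Now assume that for some $\theta>0$, $\sigma_A \ge 0$, and $\rho_A>0$,
\begin{equation*}
\mathsf{E}\bigl[e^{\theta A(\tau,t)}\bigr] \le e^{\theta(\rho_A(t-\tau)+\sigma_A)}, \qquad t \ge \tau \ge 0.
\end{equation*}
The bound extends to $\tau<0$, where $A(\tau)=A(0)$. The system is a latency-rate server with rate $c>\rho_A$ and latency $t_0 \ge 0$. That is, for each $t$,
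\begin{equation}
R(t) \ge \inf_{\tau \in [0,t]} \{A(\tau) + c[t-t_0-\tau]_+\}
\label{eq:latencyrate}
\end{equation}
holds except with probability at most $\varepsilon_S$. A deterministic server has $\varepsilon_S=0$. No independence is assumed.

\subsection{Congestion and Idle Waiting}
Let $d>0$ and $s = t-t_0-d$. Suppose that $\Delta(t) > t_0+d$ and that \eqref{eq:latencyrate} holds. The infimum is attained, since a non-decreasing, left-continuous function is lower semicontinuous. By~\eqref{eq:stale}, $s>0$ and some $\tau \in [0,t]$ satisfies
\begin{equation}
A(\tau) + c[s+d-\tau]_+ \le A(s).
\label{eq:dichotomy}
\end{equation}
If $\tau \ge s+d$, then $A(s,s+d)=0$, which is idle waiting. Otherwise $A(\tau)<A(s)$, so $\tau<s$ and $A(\tau,s) \ge c(s-\tau)+cd$, which is congestion.

To bound the probability of congestion, choose $a=\theta c$ and $Y(v) = e^{\theta(A(s+v,s)-cd)}$ for $v \le 0$, with $Y(v)=0$ for $v>0$. This function is non-increasing, and $\mathsf{E}[Y(y)] \le e^{-\theta(cd-\sigma_A)} e^{-\theta\rho_A y}$ for $y \le 0$. Congestion implies $e^{av}Y(v) \ge 1$ at $v=\tau-s$. Since $\int_{-\infty}^{0} \theta c e^{\theta(c-\rho_A)y} dy = c/(c-\rho_A)$, inequality~\eqref{eq:maximal} yields
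\begin{multline}
\mathsf{P}[\Delta(t) > t_0+d] \le \varepsilon_S + \mathsf{P}[A(s,s+d)=0] \\
+ \frac{c}{c-\rho_A} \, e^{-\theta(cd-\sigma_A)} .
\label{eq:arrivals}
\end{multline}
For $s \le 0$, the left-hand side is zero.

The bound of~\cite[(23), (25)]{nf} is $\Delta_\varepsilon = \max\{b/c,u\}+t_0$. Here $u>0$ satisfies $\mathsf{P}[A(\tau,\tau+u)<l_{\min}] \le \underline{\varepsilon}$ for all $\tau \ge 0$, where $l_{\min}>0$ is the minimal message length, and
\begin{equation*}
b = \sigma_A + r\tau_0 - \tfrac{1}{\theta} \ln\bigl(\theta(r-\rho_A)\tau_0\overline{\varepsilon}\bigr)
\end{equation*}
with $r \in (\rho_A,c]$ and $\tau_0>0$. To recover it, set $d=\max\{b/c,u\}$. As $d \ge u$, the second term of~\eqref{eq:arrivals} is at most $\underline{\varepsilon}$. As $cd \ge b$ and $c/(c-\rho_A) \le r/(r-\rho_A)$, the third is at most $\theta r\tau_0 e^{-\theta r\tau_0}\,\overline{\varepsilon} \le \overline{\varepsilon}/e$. Hence
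\begin{equation}
\mathsf{P}\Bigl[\Delta(t) > \max\Bigl\{\frac{b}{c},u\Bigr\}+t_0\Bigr] \le \varepsilon_S + \underline{\varepsilon} + \frac{\overline{\varepsilon}}{e},
\end{equation}
which proves the third part of the result.

\subsection{Poisson Arrivals}
For a link of rate $c$ with a lossless packetized output, \eqref{eq:witness} gives~\eqref{eq:dichotomy} directly, with $t_0=l/c$. If messages of length $l$ arrive as a Poisson process of rate $1/w$, then $\sigma_A=0$ and $\rho_A=(e^{\theta l}-1)/(\theta w)$. For $d>0$ and any $\theta>0$ with $\rho_A<c$, \eqref{eq:arrivals} becomes
\begin{equation*}
\mathsf{P}[\Delta(t) > l/c+d] \le e^{-d/w} + \frac{c}{c-\rho_A} \, e^{-\theta cd}.
\end{equation*}
In this special case, independent increments allow the prefactor to be removed by Doob's inequality~\cite[Sec.~V-A]{parallel}. The general bound~\eqref{eq:arrivals} does not require them.

\section{Conclusions}
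\label{sec:conclusions}
The worst-case age bounds of~\cite{nf} follow directly from the definition of a server, and both statistical bounds follow from the single inequality~\eqref{eq:pathwise}. The sampling interval drops out, and with it a factor $e$ in the probability of a service shortfall or of congestion. Apart from the MGF envelope, the inequality uses only that service and arrivals grow with the interval. This is part of the model of~\cite{nf}, but it has to be checked for each application. In particular, it is not automatic for the leftover service of a scheduler~\cite[Sec.~V]{nf}, which we have not examined.

\end{document}
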